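\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\dP}{\tilde{\mathcal{P}}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\udf}{\mathsf{U}}
\newcommand{\ab}{\mathit{ab}}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\impL}{\leftarrow_{\textup{\L}}}
\newcommand{\iffL}{\leftrightarrow_{\textup{\L}}}

\title{A Short Proof of the Correspondence between\\
Weak Completion Semantics and Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weak Completion Semantics (WCS) is a three-valued semantics for logic programs that is used to model human reasoning. Dietz Saldanha and Fandinno related it to the Answer Set Semantics (ASP): for wc-normal programs, the minimal models of the weak completion are the answer sets of the \emph{definition completion}. We prove their theorem directly from the definitions. We intersect the interpretations that are closed under the definition completion, and show that the result is a model of the weak completion by trying to delete one literal from it. No translation between logics, completion lemma or fixed point theorem is used. The proof covers all programs, finite or infinite, whose heads are atoms and whose bodies are built with conjunction, disjunction and strong negation.
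\end{abstract}

\section{Introduction}

The Weak Completion Semantics (WCS) of H\"olldobler and Kencana Ramli~\cite{hk} is meant to describe the conclusions that people draw from conditionals. Its standard illustration is Byrne's suppression task~\cite{byrne}. Participants are told that a student works late in the library ($\ell$) if she has an essay to finish ($e$), and that she has no such essay. About half of them infer that she does not work late. Hardly any do so when they are also told that she works late if she has a textbook to read ($t$). Following Stenning and van Lambalgen~\cite{svl}, the two situations are represented with abnormality atoms $\ab_1$ and $\ab_2$:
\begin{align*}
\cP_1 &= \{\ \ell \leftarrow e \wedge \neg \ab_1,\quad e \leftarrow \bot,\quad \ab_1 \leftarrow \bot\ \},\\
\cP_2 &= \cP_1 \cup \{\ \ell \leftarrow t \wedge \neg \ab_2,\quad \ab_2 \leftarrow \bot\ \}.
\end{align*}
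The WCS makes $\ell$ false for $\cP_1$ and leaves it unknown for $\cP_2$.

These programs are \emph{wc-normal}: each head is an atom, and each body is $\top$, $\bot$ or a conjunction of literals. Dietz Saldanha and Fandinno~\cite[Theorem~2]{df} showed that, for such programs, the Answer Set Semantics (ASP)~\cite{gl,ltt} reproduces the WCS once we add rules that make a defined atom false when its definition is false. Their proof passes through a third program, the weak completion of this enlarged program. It combines Vakarelov's translation of {\L}ukasiewicz logic into classical logic with strong negation~\cite{vak}, a variant of the Completion Lemma of Ferraris and Lifschitz~\cite{fl}, a program equivalence from~\cite{ltt}, and a result on least models that is argued for finitely many atoms.

The theorem can also be derived from the description of the WCS as the least fixed point of the operator of Stenning and van Lambalgen~\cite{hk,svl}, by recognizing that operator as the immediate consequence operator of the enlarged program. The work then lies in constructing the fixed point and identifying it with each semantics. In a similar spirit, Martin~\cite{martin} recovers Fitting's Kripke--Kleene semantics~\cite{fitting} by transfinitely iterating the rules of a program together with their duals.

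In this paper we compare the two semantics directly. Both are conditions on the same list of literals and bodies, with ``if'' for ASP and ``if and only if'' for the WCS. One intersection and one deletion then prove the theorem, and the only auxiliary fact needed is that a true body stays true when literals are added. Both devices are classical. The intersection goes back to van Emden and Kowalski~\cite{vek}, and the deletion is the usual way to see that a minimal model of a positive program is supported in the sense of~\cite{abw}. Together they are a form of Tarski's argument for least fixed points~\cite{tarski}. Our contribution is to show that they replace all of the machinery above.

Sections~\ref{sec:prelim} and~\ref{sec:lp} fix the logic and the two semantics. Section~\ref{sec:corr} proves the theorem, without using any of the results just cited.

\section{Preliminaries}\label{sec:prelim}

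We follow the notation of~\cite{df}, omitting what the theorem does not involve.

\subsection{Syntax}

Let $\At$ be a set of atoms, finite or infinite. A \emph{literal} is an atom $A$ or its strong negation $\neg A$. \emph{Basic formulas} are built from atoms and the constants $\top$ (true), $\bot$ (false) and $\udf$ (unknown) by means of $\wedge$, $\vee$ and $\neg$. In particular, they contain no default negation. We admit conjunctions and disjunctions of arbitrary non-empty sets of formulas. This matters only for programs in which infinitely many rules share a head.

\subsection{Three-valued Semantics}

An \emph{interpretation} is a set $I$ of literals that contains no pair $A, \neg A$. The value $I(A)$ is $\top$ if $A \in I$, it is $\bot$ if $\neg A \in I$, and it is $\udf$ otherwise. Identifying $\bot, \udf, \top$ with $0, \frac12, 1$, we evaluate $\wedge$ as minimum, $\vee$ as maximum and $\neg$ as $x \mapsto 1-x$. We write $I \models \varphi$ if $I(\varphi) = \top$, so that a literal $L$ has $I \models L$ iff $L \in I$. A \emph{model} of a set of formulas is an interpretation that makes all of them true. The words \emph{minimal} and \emph{least} refer to set inclusion.

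{\L}ukasiewicz implication has the value $I(\varphi \impL \psi) = \min\{1,\, 1 + I(\varphi) - I(\psi)\}$, and $\varphi \iffL \psi$ is the conjunction of the implications in both directions. Hence
\begin{equation}\label{eq:iff}
I \models \varphi \iffL \psi \quad\text{iff}\quad I(\varphi) = I(\psi).
\end{equation}
We need the familiar persistence property of Kleene's connectives (see~\cite{fitting}).

\begin{lemma}\label{lem:persist}
Let $\varphi$ be a basic formula and let $I \subseteq J$ be interpretations. If $\varphi$ is true (false) in $I$, then it is true (false) in $J$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. The claim is immediate for atoms and constants. Negation exchanges true and false. A conjunction is true iff all conjuncts are true, and false iff some conjunct is false. Disjunction is dual.
\end{proof}

\section{Logic Programming}\label{sec:lp}

In this paper, a \emph{rule} has the form $L \leftarrow \varphi$, where the \emph{head} $L$ is a literal and the \emph{body} $\varphi$ is a basic formula. A \emph{program} is a finite or infinite set of rules. It has \emph{atomic heads} if all its heads are atoms. Every wc-normal program is of this kind.

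\subsection{Answer Set Semantics}

An interpretation $I$ is \emph{closed under} a program if $I \models \varphi$ implies $L \in I$ for each of its rules $L \leftarrow \varphi$.

\begin{definition}\label{def:as}
An \emph{answer set} of a program is an interpretation that is minimal among those closed under the program.
\end{definition}

This is what Definition~1 of~\cite{df} says for our programs. That definition first moves negations inwards by the De Morgan and double negation laws, which preserves all truth values. It then takes a reduct, which only replaces subformulas that begin with default negation, and here there are none.

\subsection{Weak Completion Semantics}

Let $\cP$ be a program with atomic heads. An atom $A$ is \emph{defined} if it is the head of a rule of $\cP$, and in that case we put
\[
\varphi_A = \bigvee \{\, \varphi \mid (A \leftarrow \varphi) \in \cP \,\}.
\]

\begin{definition}\label{def:wc}
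The \emph{weak completion} of $\cP$ is $\wc(\cP) = \{\, A \iffL \varphi_A \mid A \text{ is defined} \,\}$. A \emph{wc-model} of $\cP$ is a minimal model of $\wc(\cP)$.
\end{definition}

\begin{example}\label{ex:wc}
By~\eqref{eq:iff}, the models of $\wc(\cP_1)$ are the interpretations in which $e$, $\ab_1$ and $\ell$ are false. So the wc-model of $\cP_1$ is $\{\neg e, \neg \ab_1, \neg \ell\}$. The models of $\wc(\cP_2)$ are those in which $e$, $\ab_1$ and $\ab_2$ are false and $\ell$ has the same value as $t$. So the wc-model of $\cP_2$ is $\{\neg e, \neg \ab_1, \neg \ab_2\}$.
\end{example}

\section{Correspondence between ASP and WCS}\label{sec:corr}

The only answer set of $\cP_1$, and of $\cP_2$, is $\emptyset$. Neither program has a rule that could derive a negative literal. The transformation of~\cite{df} supplies such rules.

\begin{definition}\label{def:dc}
The \emph{definition completion} of a program $\cP$ with atomic heads is
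\[
\dP = \cP \cup \{\, \neg A \leftarrow \neg \varphi_A \mid A \text{ is defined} \,\}.
\]
\end{definition}

\begin{example}[Ex.~\ref{ex:wc} continued]
The rules added to $\cP_1$ are
\[
\neg e \leftarrow \neg\bot, \qquad
\neg \ab_1 \leftarrow \neg\bot, \qquad
\neg \ell \leftarrow \neg(e \wedge \neg \ab_1),
\]
and the answer set becomes $\{\neg e, \neg \ab_1, \neg \ell\}$. For $\cP_2$, the rule for $\neg\ell$ has the body $\neg((e \wedge \neg \ab_1) \vee (t \wedge \neg \ab_2))$. This body remains unknown because $t$ does, and the answer set is $\{\neg e, \neg \ab_1, \neg \ab_2\}$.
\end{example}

\subsection{Characterization of WCS in Terms of ASP}

We first write the two semantics in the same form. Given a program $\cP$ with atomic heads, let $D$ consist of the defined atoms and their negations, and put $\varphi_{\neg A} = \neg \varphi_A$ for each defined atom $A$.

\begin{lemma}\label{lem:read}
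For every interpretation $I$:
\begin{enumerate}
\item $I$ is closed under $\dP$ iff, for all $L \in D$, \ $I \models \varphi_L \ \Longrightarrow\ L \in I$;
\item $I$ is a model of $\wc(\cP)$ iff, for all $L \in D$, \ $I \models \varphi_L \ \Longleftrightarrow\ L \in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.~Some rule with head $A$ has a true body iff $\varphi_A$ is true, and the only rule with head $\neg A$ has the body $\varphi_{\neg A}$.

2.~By~\eqref{eq:iff}, $I$ is a model iff $I(\varphi_A) = I(A)$ for all defined $A$. As there are only three values, this equation says that $\varphi_A$ is true iff $A$ is true, and that $\varphi_A$ is false iff $A$ is false. These are the conditions for $L = A$ and $L = \neg A$.\footnote{The same splitting of an equivalence into two appears in~\cite[Lemma~2]{df}, where it is obtained from Vakarelov's translation.}
\end{proof}

For wc-normal programs, the following statement is Theorem~2 of~\cite{df}.

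\begin{theorem}\label{thm:main}
Let $\cP$ be a finite or infinite program with atomic heads and basic bodies, and let $I$ be an interpretation. Then:
\begin{enumerate}
\item $I$ is the unique wc-model of $\cP$ iff $I$ is the unique answer set of $\dP$;
\item $\cP$ has no wc-model iff $\dP$ has no answer set.
\end{enumerate}
\end{theorem}

\begin{proof}
We write ``closed'' for ``closed under $\dP$'' and ``model'' for ``model of $\wc(\cP)$'', and use both in the form of Lemma~\ref{lem:read}. Every model is closed. So if no interpretation is closed, there is neither a wc-model nor an answer set, and both claims hold.\footnote{Wc-normal programs are known to have a wc-model~\cite{hk}, so this case does not arise for them. The theorem does not assert this, and the proof does not need it.}

Otherwise, let $M$ be the intersection of all closed interpretations, which is again an interpretation. We show that $M$ is a model. Let $L \in D$.
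\begin{itemize}
\item Suppose $M \models \varphi_L$. By Lemma~\ref{lem:persist}, every closed interpretation satisfies $\varphi_L$ and therefore contains $L$. Hence $L \in M$.
\item Suppose $M \not\models \varphi_L$. Then $M \setminus \{L\}$ is closed: if it satisfies $\varphi_K$ with $K \in D$, then so does $M$ by Lemma~\ref{lem:persist}, which gives $K \neq L$ and, by the previous item, $K \in M$. Hence $M \subseteq M \setminus \{L\}$, that is, $L \notin M$.
\end{itemize}
Thus $M$ is a model, and in particular closed. It is contained in every closed interpretation, and in particular in every model. So $M$ is both the only minimal model and the only minimal closed interpretation, and both claims follow.
\end{proof}

\section{Conclusions and Future Work}

For programs with atomic heads and basic bodies, the correspondence between the WCS and ASP comes down to one observation: a literal whose body is not true can be deleted from a closed interpretation. The size of the program and the number of atoms play no role.

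The restriction on heads cannot simply be dropped. In~\cite{df}, both completions are also defined for negative heads, by treating each defined literal as we have treated a defined atom. The program $\{a \leftarrow \top,\ \neg a \leftarrow b\}$ then has the wc-model $\{a, \neg b\}$. Its definition completion adds $\neg a \leftarrow \neg\top$ and $\neg\neg a \leftarrow \neg b$, and has the answer set $\{a\}$.

Dietz Saldanha and Fandinno ask whether the translation extends to programs with a context operator, which expresses negation as failure. Such bodies lack the persistence property of Lemma~\ref{lem:persist}, so that question needs a further argument and is not settled here.

\begin{thebibliography}{99}

\bibitem{abw}
Apt, K.R., Blair, H.A., Walker, A.: Towards a theory of declarative knowledge. In: Minker, J. (ed.) Foundations of Deductive Databases and Logic Programming, pp.~89--148. Morgan Kaufmann (1988)

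\bibitem{byrne}
Byrne, R.M.J.: Suppressing valid inferences with conditionals. Cognition 31, 61--83 (1989)

\bibitem{df}
Dietz Saldanha, E.-A., Fandinno, J.: On the relation between weak completion semantics and answer set semantics. arXiv:1910.07278 (2019)

\bibitem{vek}
van Emden, M.H., Kowalski, R.A.: The semantics of predicate logic as a programming language. Journal of the ACM 23(4), 733--742 (1976)

\bibitem{fl}
Ferraris, P., Lifschitz, V.: Weight constraints as nested expressions. Theory and Practice of Logic Programming 5, 45--74 (2005)

\bibitem{fitting}
Fitting, M.: A Kripke--Kleene semantics for logic programs. Journal of Logic Programming 2(4), 295--312 (1985)

\bibitem{gl}
Gelfond, M., Lifschitz, V.: Classical negation in logic programs and disjunctive databases. New Generation Computing 9, 365--385 (1991)

\bibitem{hk}
H\"olldobler, S., Kencana Ramli, C.D.P.: Logic programs under three-valued {\L}ukasiewicz semantics. In: ICLP 2009. LNCS, vol.~5649, pp.~464--478. Springer (2009)

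\bibitem{ltt}
Lifschitz, V., Tang, L.R., Turner, H.: Nested expressions in logic programs. Annals of Mathematics and Artificial Intelligence 25, 369--389 (1999)

\bibitem{martin}
Martin, \'E.A.: Contextual hypotheses and semantics of logic programs. arXiv:0901.0733 (2009)

\bibitem{svl}
Stenning, K., van Lambalgen, M.: Human Reasoning and Cognitive Science. MIT Press (2008)

\bibitem{tarski}
Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pacific Journal of Mathematics 5, 285--309 (1955)

\bibitem{vak}
Vakarelov, D.: Notes on N-lattices and constructive logic with strong negation. Studia Logica 36, 109--125 (1977)

\end{thebibliography}
\end{document}
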